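\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\KLiU}{\mathrm{KL}_{\inf}^{\mathrm{U}}}
\newcommand{\KLiL}{\mathrm{KL}_{\inf}^{\mathrm{L}}}
\newcommand{\ev}{e_\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Worst-Case Cost of EVaR Arm Identification\\ in Log-Concave Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

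\begin{abstract}
Ahmadipour and Garivier characterized the sample complexity of identifying the arm with the smallest Entropic Value-at-Risk (EVaR) among arbitrary laws on $[0,1]$. We determine how far it can be reduced by convexity assumptions on the shape of the laws. Let $\Delta$ be the EVaR gap, $\alpha$ the risk level and $\rho=-\log(1-\alpha)$. Over all laws, and even over $s$-concave laws for any $s<0$, the worst-case characteristic time is $\exp((2+o(1))\rho/\Delta)$. Over log-concave laws it is polynomial, with a degree that depends on the risk level. It has order $\Delta^{-2}$ if $\alpha\le 1-2/e$, and order $(\Delta\log(1/\Delta))^{-m}$ otherwise, where $m$ is the EVaR of the standard exponential law. We find the exact leading constant for every risk level and every number of arms, and we give a $\delta$-correct algorithm that attains it.
\end{abstract}

\section{Introduction}

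A risk measure is useful for sequential decisions only if options can be ranked by it from a reasonable amount of data. For bounded losses, the mean and the Conditional Value-at-Risk (CVaR) are Lipschitz functions of the distribution function, so a gap $\Delta$ is detected with $O(\Delta^{-2})$ samples. The Entropic Value-at-Risk (EVaR) \cite{AJ12} has no such property, because it is built from exponential moments of unbounded order.

In fixed-confidence best-arm identification (BAI), the cost of an instance is measured by its characteristic time \cite{GK16}. This theory was developed for CVaR by Agrawal, Koolen and Juneja \cite{AKJ21}, and for EVaR by Ahmadipour and Garivier \cite{AG25}. The latter treat two extreme models. In a one-parameter exponential family, the problem reduces to comparing means. For arbitrary laws on $[0,1]$, they give a variational formula for the characteristic time and an algorithm that matches it. The leading term of their bound can therefore be improved only by restricting the model. They do not evaluate how large the formula can be, or what a nonparametric restriction would gain. We answer both questions for the log-concave laws and for the larger classes of $s$-concave laws, $s<0$.

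The closest earlier work is by Namkoong, Ma and Glynn \cite{NMG22}. They estimate the Cram\'er transform, which is the inverse function of EVaR, over unbounded laws with Gamma-like tails. Their class has a fixed abscissa of convergence and an assumed bound on the optimal tilt. They obtain minimax rates up to logarithms, with a phase transition where the tilt loses its second moment. That mechanism, and the exponent it produces near a fixed exponential law, are theirs. Duchi and Namkoong \cite{DN21} found a similar transition for Cressie--Read divergence balls. We prove that the exponential law is the worst case in the whole log-concave class, with no assumption on scale or tilt, and we obtain exact logarithms and constants for the sequential problem. Exponential costs are known for the entropic risk with a fixed parameter in Markov decision processes; see \cite{EV26}. Degenne and Serr\'e \cite{DS26} characterize the optimal identification rate in abstract dominated models. They also show that the characteristic time is not always attainable, so we prove attainability directly.

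\paragraph{Setting.}
Fix $K\ge2$ and $\alpha\in(0,1)$, and put $\rho=-\log(1-\alpha)$. Let $\Pc$ be the set of laws on $[0,1]$. We write $Pg=\int g\,dP$, and $X$ for the identity map. The EVaR of $P\in\Pc$ has the two forms \cite{AJ12}
\begin{equation}\label{eq:evar}
\ev(P)=\inf_{z>0}f_P(z)=\sup\{QX:\KL(Q\Vert P)\le\rho\},
\qquad f_P(z)=\frac{\log Pe^{zX}+\rho}{z}.
\end{equation}
The best arm has the smallest EVaR. The analysis in \cite{AG25} rests on the projections
\[
\KLiU(P,x)=\inf_{\kappa\in\Pc:\ \ev(\kappa)\ge x}\KL(P\Vert\kappa),
\qquad
\KLiL(P,x)=\inf_{\kappa\in\Pc:\ \ev(\kappa)\le x}\KL(P\Vert\kappa).
\]
Our main technical task is to find how small these divergences can be when the law with the larger EVaR is log-concave.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} states the facts we need about log-concave laws. Section~\ref{sec:lower} computes the worst-case characteristic time. Section~\ref{sec:alg} gives matching algorithms. The longer proofs are in the appendices.

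\subsection*{Where does the exponent come from?}

Let $m>1$ solve $m-1-\log m=\rho$, and set
\[
p=\frac{m}{m-1},\qquad q=\max(2,m).
\]
Let $E$ be a standard exponential variable. Tilting its law by $e^{sE}$, with $0<s<1$, gives a law with mean $1/(1-s)$ and relative entropy
\begin{equation}\label{eq:G}
G(s)=\frac{s}{1-s}+\log(1-s).
\end{equation}
Since $G(1/p)=\rho$, the EVaR of $E$ is $m$. The density of the optimal tilt is $W=e^{E/p}/m$, which has the Pareto tail $\Pr(W>w)=(mw)^{-p}$. To first order, estimating the EVaR amounts to estimating the mean of $W$. When $p<2$, accuracy $\eps$ takes about $\eps^{-m}$ samples. The condition $p<2$ is equivalent to $m>2$, and to $\alpha>1-2/e\approx0.264$. Fitting the relevant part of the exponential law into $[0,1]$ shrinks it by a logarithmic factor, which explains the logarithm in our rate. The usual levels $\alpha=0.9$, $0.95$ and $0.99$ give $m\approx4.89$, $5.74$ and $7.64$.

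\section{Assumptions and Preliminaries}\label{sec:prelim}

Let $\Cc\subset\Pc$ be the set of laws with a log-concave density. For $s<0$, let $\Cc_s\supset\Cc$ be the set of $s$-concave laws: those with a density $f$ such that $\{f>0\}$ is an interval on which $f^s$ is convex. The letters $c,C$ denote positive constants that depend only on $\alpha$.

The first lemma uses the grid of Hau, Petrik and Ghavamzadeh \cite{HPG23}.

\begin{lemma}\label{lem:grid}
For $P\in\Pc$, the infimum in \eqref{eq:evar} can be restricted to $z\ge\rho$, and
\begin{equation}\label{eq:mono}
f_P(z')\le f_P(z)+\rho/z'-\rho/z\qquad(0<z'\le z).
\end{equation}
For every integer $k\ge1$, we have $0\le\min_{1\le l\le k}f_P(\rho k/l)-\ev(P)\le1/k$.
\end{lemma}

\begin{proof}
The function $f_P(z)-\rho/z$ is nondecreasing with values in $[0,1]$. This gives \eqref{eq:mono}, and also $\ev(P)\le1<f_P(z)$ for $z<\rho$. For $z\ge\rho$, apply \eqref{eq:mono} with $z'=\rho k/l$ and $l=\lceil\rho k/z\rceil$.
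\end{proof}

In particular $\ev$ is weakly continuous, as a uniform limit of continuous functions. Since $\Pc$ is compact and $\KL$ is jointly lower semicontinuous, $\KLiL$ is jointly lower semicontinuous. Both facts also appear in \cite{AG25}.

\paragraph{The optimal tilt.}
Let $P\in\Cc$. The relative entropy of its tilt by $e^{zX}$ increases strictly from $0$ to $\infty$, because $P$ has no atom. It equals $\rho+z^2f_P'(z)$. Hence $f_P$ has a unique minimizer. Whenever a law $P\in\Cc$ is under discussion, $z$ denotes this minimizer and
\[
v=\ev(P),\qquad Y=z(X-v),\qquad W=e^{Y+\rho}.
\]
The functions $Y$ and $W$ are defined on all of $[0,1]$. They satisfy
\begin{equation}\label{eq:basic}
PW=1,\qquad P[W\log W]=\rho,\qquad W\le e^z,\qquad z\ge\rho,\qquad \Var_PW\ge\rho .
\end{equation}
The third relation holds because $W(0)\le1$. The last two follow from $\log W\le z$ and $\log W\le W-1$. Evaluating $f_{P'}$ at $z$ gives
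\begin{equation}\label{eq:tangent}
\ev(P')\le v+z^{-1}\log P'W\qquad\text{for all }P'\in\Pc .
\end{equation}

The next lemma says that no log-concave law has a tilt with a heavier tail than that of the exponential law, even in the leading constant.

\begin{lemma}\label{lem:tail}
As $w\to\infty$, $\ \sup_{P\in\Cc}P(W>w)\le(1+o(1))(mw)^{-p}$.
\end{lemma}

It follows that $P(W>w)\le Cw^{-p}$ for all $w\ge1$. By integration, for $A\ge1$,
\begin{equation}\label{eq:second}
P[\min(W,A)^2]\le
\begin{cases}C(1+\log A),& m\le2,\\ CA^{2-p},& m>2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:spread}
For every $P\in\Cc$, $\ P[WY_+]=P[WY_-]\ge c$.
\end{lemma}

\begin{lemma}\label{lem:V}
Let $m\le2$. Then $V:=\sup_{P\in\Cc}z^{-2}\Var_PW$ is finite. The supremum is unchanged if it is restricted to the densities proportional to $e^{-bx}$ on $[0,1]$, $b\in\R$.
\end{lemma}

Lemmas~\ref{lem:tail}--\ref{lem:V} are proved in Appendix~\ref{app:prelim}.

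\section{Model and the Lower Bound}\label{sec:lower}

\paragraph{Problem setup.}
Let $\Fc\subset\Pc$. An instance is a vector $\mu\in\Fc^K$ with a unique best arm. We label the arms of $\mu$ so that arm $1$ is best. Its gaps are $\Delta_a=\ev(\mu_a)-\ev(\mu_1)$, and $\Delta(\mu)=\min_{a\ne1}\Delta_a$. An algorithm is $\delta$-correct on $\Fc$ if, on every instance, it stops with a wrong answer with probability at most $\delta$. By the change-of-measure bound of \cite{GK16}, its stopping time satisfies
\begin{equation}\label{eq:GK}
\E_\mu[\tau_\delta]\ge T_\Fc(\mu)^{-1}\log\frac1{4\delta},
\qquad
T_\Fc(\mu)=\sup_{t\in\Sigma_K}\inf_{\nu}\sum_{a=1}^Kt_a\KL(\mu_a\Vert\nu_a).
\end{equation}
Here $\Sigma_K$ is the simplex, and $\nu$ ranges over the instances in $\Fc^K$ with a different best arm. The model of \cite{AG25} is $\Fc=\Pc$. We study the worst-case characteristic time
\[
\Nc_\Fc(\Delta)=\sup\{T_\Fc(\mu)^{-1}:\ \mu\in\Fc^K,\ \Delta(\mu)\ge\Delta\}.
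\]

Define an increasing function $r$ on $(0,1]$ and two constants $c_\rU,c_\rL$ as follows. If $m\le2$, let
\[
r(d)=d,\qquad c_\rU=c_\rL=\sqrt{2V}.
\]
If $m>2$, let
\[
r(d)=d\log\frac ed,\qquad
c_\bullet=\frac{\gamma_\bullet^{1/p}}{m-1},\qquad
\gamma_\rU=\Gamma(2-p),\qquad \gamma_\rL=\Gamma(2-p)\Gamma(p),
\]
where $\bullet$ stands for $\rU$ or $\rL$. In both cases put
\[
H_K(\Delta)=\left(\frac{c_\rU+(K-1)^{1/q}\,c_\rL}{r(\Delta)}\right)^{q}.
\]

\begin{theorem}[Log-concave arms]\label{th:main}
For every $\alpha\in(0,1)$ and $K\ge2$,
\[
\Nc_\Cc(\Delta)=(1+o(1))\,H_K(\Delta)\qquad\text{as }\Delta\to0 .
\]
In particular, there are log-concave instances with gap at least $\Delta$ on which every algorithm that is $\delta$-correct on $\Cc$ needs $(1-o(1))H_K(\Delta)\log\frac1{4\delta}$ samples in expectation. The instances and the $o(1)$ term do not depend on $\delta$.
\end{theorem}

Relaxing log-concavity to any order $s<0$ loses the whole gain at the exponential scale.

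\begin{theorem}[Larger models]\label{th:larger}
Fix $s<0$. If $\Cc_s\subset\Fc\subset\Pc$, then $\log\Nc_\Fc(\Delta)=(2+o(1))\rho/\Delta$ as $\Delta\to0$.
\end{theorem}

\begin{remark}
The algorithm has to use the shape assumption in order to benefit from it. Take $K=2$, let $\mu_1$ be uniform on $[0,\Delta^2]$, and let $\mu_2$ be its translate by $\Delta$. By \eqref{eq:evar} and convexity of $\KL$, a law with an atom of mass $\pi\le e^{-\rho}$ at $1$ has EVaR at least $\rho/\log(1/\pi)$. So mixing an atom of mass $e^{-\rho/(\Delta+2\Delta^2)}$ into $\mu_1$ changes the best arm. Hence $T_\Pc(\mu)^{-1}\ge e^{(1-o(1))\rho/\Delta}$, although $\mu$ is log-concave.
\end{remark}

\subsection{KL functionals and extremal laws}

Following the idea of a modulus of continuity \cite{DL91}, define
\[
D^\Fc_\rU(d)=\inf\KL(P'\Vert P),\qquad D^\Fc_\rL(d)=\inf\KL(P\Vert P').
\]
Both infima are over $P\in\Fc$ and $P'\in\Pc$ with $\ev(P')\le\ev(P)-d$. These functions are nondecreasing and vanish for $d\le0$. We drop the superscript when $\Fc=\Cc$.

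\begin{theorem}\label{th:moduli}
As $d\to0$, $\ D_\bullet(d)=(1+o(1))\,(r(d)/c_\bullet)^q$ for $\bullet\in\{\rU,\rL\}$.
\end{theorem}

The infima are approached by pairs of log-concave laws.

\begin{proposition}\label{prop:extremal}
Fix $\omega_\rU,\omega_\rL>0$. For small $\Delta$ there are $P,P_\rU,P_\rL\in\Cc$, supported in $[0,1-\Delta]$, such that $\ev(P_\bullet)<\ev(P)-\omega_\bullet\Delta$ and
\[
\KL(P_\rU\Vert P)\le(1+o(1))\Big(\frac{\omega_\rU r(\Delta)}{c_\rU}\Big)^q,
\qquad
\KL(P\Vert P_\rL)\le(1+o(1))\Big(\frac{\omega_\rL r(\Delta)}{c_\rL}\Big)^q .
\]
\end{proposition}

For $m>2$, the law $P$ has density proportional to $\Delta^{mx}$, up to a slight contraction. The other two laws reweight it by $e^{-\lambda W}$ and $(1+\lambda W)^{-1}$, for suitable values of $\lambda$. The second weight has the form that \cite{AG25} obtain for the optimizer of $\KLiL$. Both weights are log-concave functions of $x$, so the shape constraint cannot exclude these alternatives.

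The following lemma passes from pairs of laws to bandit instances.

\begin{lemma}\label{lem:reduction}
Let $\Fc\subset\Pc$ and $\Delta>0$.
\begin{enumerate}
\item[(a)] If $\omega\in(0,1)$ and $\Delta(\mu)\ge\Delta$, then
\[
T_\Fc(\mu)\ge I^\Fc_\omega(\Delta):=\inf_{y_1+y_2\ge\Delta}\Big\{\omega D^\Fc_\rU(y_1)+\frac{1-\omega}{K-1}D^\Fc_\rL(y_2)\Big\}.
\]
The infimum can be restricted to $y_1,y_2\ge0$ with $y_1+y_2=\Delta$.
\item[(b)] Let $d_\rU,d_\rL>0$ have sum $\Delta$, and let $\ev(P_\bullet)<\ev(P)-d_\bullet$. Suppose that $\Fc$ contains $P$, $P_\rU$, and the translates $P^+$, $P_\rL^+$ of $P$, $P_\rL$ by $d_\rL$. Then
\[
\Nc_\Fc(\Delta)^{-1}\le\max\Big\{\KL(P_\rU\Vert P),\ \frac{\KL(P\Vert P_\rL)}{K-1}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give weight $\omega$ to arm $1$ and equal weights to the others. If $\nu$ has best arm $j\ne1$, then $y_1=\ev(\nu_1)-\ev(\mu_1)$ and $y_2=\ev(\mu_j)-\ev(\nu_j)$ have sum at least $\Delta$. Since $\nu_1,\mu_j\in\Fc$, we have $\KL(\mu_1\Vert\nu_1)\ge D^\Fc_\rU(y_1)$ and $\KL(\mu_j\Vert\nu_j)\ge D^\Fc_\rL(y_2)$. The last assertion follows from monotonicity.

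(b) The instance $\mu=(P_\rU,P^+,\dots,P^+)$ has gap at least $\Delta$. Given $t\in\Sigma_K$, choose $j\ne1$ with $t_j\le(1-t_1)/(K-1)$. Replace arm $1$ by $P$ and arm $j$ by $P_\rL^+$. Arm $j$ is now the unique best arm. The weighted divergence is at most $t_1\KL(P_\rU\Vert P)+(1-t_1)\KL(P\Vert P_\rL)/(K-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put
\begin{equation}\label{eq:omega}
\tilde c_\rL=(K-1)^{1/q}c_\rL,\qquad \omega=\frac{c_\rU}{c_\rU+\tilde c_\rL}.
\end{equation}
Apply Proposition~\ref{prop:extremal} with $(\omega_\rU,\omega_\rL)=(\omega,1-\omega)$. Both terms of the maximum in Lemma~\ref{lem:reduction}(b) are then at most $(1+o(1))/H_K(\Delta)$. This proves the lower bound on $\Nc_\Cc$.

For the upper bound, note that $r(x\Delta)\ge x\,r(\Delta)$ for $0<x\le1$. Theorem~\ref{th:moduli} and Jensen's inequality give
\begin{equation}\label{eq:I}
I^\Cc_\omega(\Delta)\ge(1-o(1))\,r(\Delta)^q\min_{0\le x\le1}\Big\{\omega\Big(\frac{x}{c_\rU}\Big)^q+(1-\omega)\Big(\frac{1-x}{\tilde c_\rL}\Big)^q\Big\}\ge\frac{1-o(1)}{H_K(\Delta)} .
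\end{equation}
Now use Lemma~\ref{lem:reduction}(a). The statement about algorithms follows from \eqref{eq:GK}.
\end{proof}

Theorems~\ref{th:larger} and~\ref{th:moduli} and Proposition~\ref{prop:extremal} are proved in Appendix~\ref{app:lower}.

\section{Algorithms}\label{sec:alg}

Let $N_a(n)$ be the number of pulls of arm $a$ in the first $n$ rounds, and $\hat\mu_a(n)$ its empirical law. The leader $i(n)$ minimizes $\ev(\hat\mu_a(n))$. The algorithm does not need to know the gap.

\paragraph{Oracle proportions.}
The worst-case proportions depend only on $\alpha$ and $K$. For $n\ge K$, let $t(n)$ give the weight $\omega$ of \eqref{eq:omega} to the leader and $(1-\omega)/(K-1)$ to each other arm. For $0\le n<K$, let $t(n)$ be uniform. A fixed share for the leader is also used in top-two sampling \cite{Russo16}.

\paragraph{Sampling rule.}
Pull each arm once. Then use C-tracking \cite{GK16}: in round $n+1$, pull an arm that maximizes $\sum_{l=0}^nt_a(l)-N_a(n)$.

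\paragraph{Stopping rule.}
We keep the projection $\KLiL$ from \cite{AG25}, and we replace $\KLiU$ by the modulus $D_\rU$. With $i=i(n)$ and all quantities taken at time $n$, let
\[
Z(n)=\min_{a\ne i}\inf_{x\in[0,1]}\Big\{N_i\,D_\rU\Big(x-\ev(\hat\mu_i)-\frac1{N_i}\Big)+N_a\,\KLiL(\hat\mu_a,x)\Big\}.
\]
Let $\beta(n,\delta)$ be the positive solution of $(1+\beta)e^{-\beta}=\delta/(8Kn^6)$. Stop at the first $n\ge K$ with $Z(n)\ge\beta(n,\delta)$, and recommend the leader.

\begin{theorem}\label{th:alg}
This algorithm is $\delta$-correct on $\Cc$. As $\Delta\to0$,
\[
\sup_{\mu\in\Cc^K:\ \Delta(\mu)\ge\Delta}\ \limsup_{\delta\to0}\frac{\E_\mu[\tau_\delta]}{\log(1/\delta)}=(1+o(1))\,H_K(\Delta).
\]
\end{theorem}

The polynomial rate also holds at every fixed $\delta$. Write $\hat P_k$ for the empirical law of $k$ samples from $P$.

\begin{theorem}\label{th:finite}
There is a constant $C$ such that
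\begin{equation}\label{eq:plugin}
\Pr\big(|\ev(\hat P_k)-\ev(P)|>d\big)\le\tfrac14
\qquad\text{for all }P\in\Cc,\ d\in(0,1],\ k\ge C\,r(d)^{-q}.
\end{equation}
Consequently, there is an algorithm that is $\delta$-correct on $\Cc$ and, with probability at least $1-\delta$, uses at most
$C\sum_{a\ne1}r(\Delta_a)^{-q}\log\big(K\log(e/\Delta_a)/\delta\big)$ samples.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:alg}.

\section{Conclusion}

Log-concavity reduces the worst-case cost of EVaR identification from exponential to polynomial in $1/\Delta$, while no weaker order of concavity does. The rate $\Delta^{-2}$ is recovered exactly when $\alpha\le1-2/e$. Above that level the degree is the EVaR of the exponential law, which tends to infinity as $\alpha\to1$.

Two questions remain. Our first algorithm is optimal in the worst case over instances with a given gap, and we do not claim that it is optimal on each instance. Its stopping rule also uses the function $D_\rU$, which we have evaluated only asymptotically. Any nonnegative, nondecreasing lower bound on $D_\rU$ preserves correctness, and a sharp explicit one would be needed in practice.

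\appendix

\section{Proofs related to Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:tail}}

We compare $\log W$ with a capped exponential variable by a crossing argument, in the style of \cite{BM64}.

The variable $\log W$ has a log-concave density, hence a log-concave survival function. The inverse $g$ of $y\mapsto-\log P(\log W>y)$ is therefore concave and increasing on $[0,\infty)$. We may write $W=e^{g(E)}$ with $E$ standard exponential.

Let $w>1$ and $P(W>w)=e^{-t}>0$, so that $g(t)=\log w$. Markov's inequality gives $t>\log w$. Consider
\[
W_s=w\,e^{-s(t-E)_+}.
\]
As $s$ goes from $0$ to $\infty$, its mean decreases from $w>1$ to $we^{-t}<1$. Fix $s$ with $\E W_s=1$.

The function $x\mapsto g(x)-\log w+s(t-x)_+$ is nonnegative on $[t,\infty)$, concave on $[0,t]$, and zero at $t$. So there is $x_0\in[0,t]$ such that $W\le W_s$ when $E<x_0$ and $W\ge W_s$ when $E\ge x_0$. Let $w_0$ be the value of $W_s$ at $E=x_0$. By convexity of $y\log y$ and equality of the means,
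\[
\rho-\E[W_s\log W_s]\ge\E[(1+\log W_s)(W-W_s)]=\E[\log(W_s/w_0)(W-W_s)]\ge0 .
\]

Now $W_s=e^{s\min(E,t)}/M_t(s)$, where
\[
M_t(s)=\E e^{s\min(E,t)}=\frac{1-se^{-(1-s)t}}{1-s}.
\]
We have shown that $G_t(s)\le\rho$, where $G_t(s)=s(\log M_t)'(s)-\log M_t(s)$. The function $G_t$ is increasing, and $G_t=G+O(e^{-ct})$ in a fixed neighbourhood of $1/p$, with $G$ as in \eqref{eq:G}. Since $G(1/p)=\rho$ and $G'(1/p)>0$, we get $s\le s_t:=1/p+t^{-2}$ for large $t$. The map $s\mapsto e^{st}/M_t(s)$ is increasing, so
\[
w=\frac{e^{st}}{M_t(s)}\le\frac{e^{s_tt}}{M_t(s_t)}=(1+o(1))\frac{e^{t/p}}{m}.
\]
The error term depends only on $\alpha$ and $t$, and $t>\log w$. Rearranging gives the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Let $dQ=W\,dP$. Under $Q$, the variable $Y$ is log-concave, $QY=0$ and $Qe^{-Y}=e^\rho$. By Borell's lemma \cite{Borell74}, there is a universal $C_0$ such that every log-concave real variable satisfies $\E|Y|^k\le k!\,(C_0\E|Y|)^k$ for all integers $k\ge1$. If $C_0Q|Y|<1$, summing the exponential series gives $e^\rho\le(1-C_0Q|Y|)^{-1}$. In all cases $C_0Q|Y|\ge1-e^{-\rho}=\alpha$. Finally $QY_+=QY_-=Q|Y|/2$. \qed

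\subsection{Proof of Lemma~\ref{lem:V}}

By \eqref{eq:basic} and \eqref{eq:second} with $A=e^z$, we have $z^{-2}\Var_PW\le C(1+z)/z^2$ and $z\ge\rho$. So $V$ is finite. For the second claim we use the method of interlacing densities; see \cite{ENT18}.

Let $P\in\Cc$ have density $f$, and define $a^*\in(0,1)$ by $W(a^*)=1$. For $0\le a<a^*$, there is a unique law $R_a$ with a log-affine density $f_a$ on $[a,1]$ such that $R_aW=1$. It depends continuously on $a$. The set $\{x\in[a,1]:f(x)>f_a(x)\}$ is an interval. Call its endpoints $x_2\le x_3$, with $x_2=x_3=1$ if it is empty.

For $a=0$, subtract from $w\log w$ its secant at $W(x_2)$ and $W(x_3)$, or its tangent if these coincide. The result, evaluated at $W$, has the sign of $f_0-f$. Hence $R_0[W\log W]\ge\rho$. As $a\uparrow a^*$, we have $R_a|W-1|\le2(1-W(a))\to0$, so $R_a[W\log W]\to0$. Choose $a$ with $R_a[W\log W]=\rho$. Then $R_a$ has the same $z$ and $W$ as $P$.

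Put $(w_1,w_2,w_3)=(W(a),W(x_2),W(x_3))$. Choose
\[
h(w)=w^2-b_0-b_1w-b_2w\log w
\]
that vanishes at these points, counted with multiplicity. Here $1/b_2$ is a second divided difference of $w\log w$, so $b_2>0$. Thus $h'''>0$, and $h(w)$ has the sign of $\prod_i(w-w_i)$. It follows that $h(W)(f_a-f)\ge0$ almost everywhere. Integrating gives $R_aW^2\ge PW^2$. Stretching $[a,1]$ onto $[0,1]$ preserves the law of $W$ and multiplies $z$ by $1-a$, which can only increase $z^{-2}\Var W$. \qed

\section{Proofs related to Section~\ref{sec:lower}}\label{app:lower}

\subsection{A uniform linearization of EVaR}

In this subsection $\eps\to0$, and all estimates are uniform over $P\in\Cc$ and $P'\in\Pc$. Put
\[
A=\eps^{0.9-q},\qquad \bar W=W\mathbf 1\{W\le A\},\qquad Y_\eps=Y+\eps,
\]
and let $\mathcal G$ consist of the three functions $\bar WY_\eps$, $\bar W(Y_\eps)_+^2$ and $\bar W(Y_\eps)_-^2$. Each $g\in\mathcal G$ satisfies $|g|\le C(1+\bar W)\log^2A$. For $m>2$ we have $2-p=(m-2)/(m-1)$, so $A^{2-p}\le\eps^{1.9-q}$. Hence \eqref{eq:second} gives, for every $m$ and small $\eps$,
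\begin{equation}\label{eq:gbounds}
Pg^2\le\eps^{1.8-q},\qquad\|g\|_\infty\le\eps^{0.8-q}\qquad(g\in\mathcal G).
\end{equation}

The next lemma is an approximate converse to \eqref{eq:tangent}.

\begin{lemma}\label{lem:linear}
Suppose that $\ev(P')<v-\eps/z$ and
\begin{equation}\label{eq:close}
|P'g-Pg|\le\eps^{2/3}\qquad\text{for all }g\in\mathcal G .
\end{equation}
Then $P\bar W-P'\bar W\ge(1-o(1))\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, for $i\in\{0,1,2\}$,
\[
P\big[W|Y_\eps|^i\mathbf 1\{W>A\}\big]\le CA^{1-p}\log^2A=o(\eps),
\]
because $A^{1-p}=\eps^{(q-0.9)/(m-1)}$ and $q\ge m$. Hence $P\bar W=1-o(\eps)$. Since $P[WY]=0$, we also get $P[\bar WY_\eps]=O(\eps)$. Lemma~\ref{lem:spread} and Jensen's inequality give $P[\bar W(Y_\eps)_\pm^2]\ge c$. By \eqref{eq:close},
\[
a:=P'[\bar WY_\eps]=O(\eps^{2/3}),\qquad b:=\min_\pm P'[\bar W(Y_\eps)_\pm^2]\ge c .
\]

By hypothesis, $f_{P'}((1+s)z)<v-\eps/z$ for some $s>-1$. This can be rewritten as $P'[We^{sY_\eps}]<e^{-\eps}$. Using $W\ge\bar W$ and $e^y\ge1+y+y_+^2/2$, we obtain
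\[
e^{-\eps}>P'\bar W+sa+\frac{s^2b}{2}\ge P'\bar W-\frac{a^2}{2b}=P'\bar W-O(\eps^{4/3}).\qedhere
\]
\end{proof}

Write $\KL_\rU=\KL(P'\Vert P)$ and $\KL_\rL=\KL(P\Vert P')$, and let
\[
\phi_\rU(y)=e^{-y}-1+y,\qquad\phi_\rL(y)=y-\log(1+y).
\]
For $m>2$, so that $1<p<2$, the Gamma and Beta integrals give
\begin{equation}\label{eq:J}
\int_0^\infty\phi_\bullet'(y)\,y^{-p}\,dy=(m-1)\gamma_\bullet .
\end{equation}

\begin{lemma}\label{lem:info}
Suppose that $\ev(P')<v-\eps/z$ and $\KL_\bullet\le\eps^{q-0.1}$. Let $S=\max\{\rho,P(\bar W-1)^2\}$. Then:
\begin{enumerate}
\item[(a)] $\KL_\bullet\ge(1-o(1))\,\eps^2/(2S)$, and $S\le\Var_PW$;
\item[(b)] if $m>2$, then $\KL_\bullet\ge(1-o(1))\,\eps^m/\gamma_\bullet^{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h^2=\int(\sqrt{dP'}-\sqrt{dP})^2\le\KL_\bullet$. The Cauchy--Schwarz inequality and \eqref{eq:gbounds} give
\[
|P'g-Pg|\le2h\sqrt{Pg^2}+h^2\|g\|_\infty\le2\eps^{0.85}+\eps^{0.7}\qquad(g\in\mathcal G).
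\]
So \eqref{eq:close} holds, and Lemma~\ref{lem:linear} applies.

For bounded $g$ with $\inf g>-1$, the Donsker--Varadhan inequality gives
\[
\KL_\rU\ge-P'g-\log Pe^{-g},\qquad\KL_\rL\ge P\log(1+g)-\log P'(1+g).
\]
With $\log x\le x-1$, both become
\begin{equation}\label{eq:DV}
\KL_\bullet\ge Pg-P'g-P\phi_\bullet(g).
\end{equation}

(a) Take $g=\lambda(\bar W-1)$ with $\lambda=\eps/S\le\eps/\rho$. On $[-\lambda,\infty)$ we have $\phi_\bullet''\le(1-\lambda)^{-2}$. So \eqref{eq:DV} gives
\[
\KL_\bullet\ge(1-o(1))\lambda\eps-\frac{\lambda^2S}{2(1-\lambda)^2}=(1-o(1))\frac{\eps^2}{2S}.
\]
Once $A\ge2$, we have $(\bar W-1)^2\le(W-1)^2$. With \eqref{eq:basic}, this gives $S\le\Var_PW$.

(b) Take $g=\lambda\bar W$ with $\lambda=m(\eps/\gamma_\bullet)^{m-1}$. Fix $\eta>0$. By Lemma~\ref{lem:tail}, there is $w_0$ such that $P(W>w)\le(1+\eta)(mw)^{-p}$ for $w\ge w_0$. By \eqref{eq:J},
\[
P\phi_\bullet(g)\le\int_0^\infty\lambda\phi_\bullet'(\lambda w)P(W>w)\,dw\le\frac{\lambda^2w_0^2}{2}+(1+\eta)(\lambda/m)^p(m-1)\gamma_\bullet .
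\]
Here $(\lambda/m)^p=(\eps/\gamma_\bullet)^m$ and $\lambda^2=o(\eps^m)$. Since $\eta$ is arbitrary, $P\phi_\bullet(g)\le(m-1+o(1))\eps^m/\gamma_\bullet^{m-1}$. By Lemma~\ref{lem:linear}, $Pg-P'g\ge(m-o(1))\eps^m/\gamma_\bullet^{m-1}$. Now apply \eqref{eq:DV}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:moduli}}\label{app:moduli}

The upper bounds follow from Proposition~\ref{prop:extremal} with $\omega_\bullet=1$. For the lower bounds, let $P\in\Cc$ and $\ev(P')\le v-d$. There are four cases. In each we choose $\eps<zd$ with $\rho d/2\le\eps\le\sqrt d$. If $\KL_\bullet>\eps^{q-0.1}$, we are done, because $d^{q-0.1}/r(d)^q\to\infty$. Otherwise Lemma~\ref{lem:info} applies.

\textbf{Case 1: $m\le2$ and $z\le d^{-1/2}$.} Take $\eps=(1-d)zd$. Since $S\le Vz^2$, part (a) gives $\KL_\bullet\ge(1-o(1))d^2/(2V)$.

\textbf{Case 2: $m\le2$ and $z>d^{-1/2}$.} Take $\eps=\sqrt d$. By \eqref{eq:second}, $S\le C\log(1/d)$. Part (a) gives $\KL_\bullet\ge cd/\log(1/d)$, which is of larger order than $d^2$.

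For $m>2$, fix $\eta\in(0,1)$ and put $z_0=(1-\eta)(m-1)\log(1/d)$.

\textbf{Case 3: $m>2$ and $z>z_0$.} Take $\eps=z_0d$. Part (b) gives
\[
\KL_\bullet\ge(1-o(1))(1-\eta)^m\,(r(d)/c_\bullet)^m .
\]

\textbf{Case 4: $m>2$ and $z\le z_0$.} Take $\eps=\rho d/2$. Since $W\le e^{z_0}$, \eqref{eq:second} gives
\begin{equation}\label{eq:case4}
S\le PW^2\le Ce^{(2-p)z_0}=Cd^{-(1-\eta)(m-2)}.
\end{equation}
Part (a) gives $\KL_\bullet\ge cd^{m-\eta(m-2)}$, which is of larger order than $r(d)^m$.

Letting $d\to0$ and then $\eta\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:extremal}}

Fix $\eta>0$ and let $d=(1+\eta)\omega_\bullet\Delta$. We construct log-concave laws on $[0,1]$, with $P$ independent of $\bullet$, such that
\begin{equation}\label{eq:goal}
\ev(P_\bullet)\le v-(1-o(1))d,\qquad\KL_\bullet\le(1+\eta+o(1))(r(d)/c_\bullet)^q,
\end{equation}
where $\KL_\bullet$ is taken with $P'=P_\bullet$. This suffices. Contracting by $1-\Delta$ preserves divergences and multiplies EVaRs by $1-\Delta$, and we can then let $\eta$ tend to zero slowly with $\Delta$.

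Given $P$ and $\lambda\in(0,1)$, define
\[
dP_\bullet=\zeta^{-1}\big(1-\phi_\bullet'(\lambda W)\big)\,dP,
\]
where $\zeta$ normalizes. The weights are $e^{-\lambda W}$ and $(1+\lambda W)^{-1}$. Both $W$ and $\log(1+\lambda W)$ are convex in $x$, so $P_\bullet\in\Cc$. Since $0\le\phi_\bullet'(y)\le y$ for $y\ge0$, we have $1-\lambda\le\zeta\le1$.

\textbf{Case $m\le2$.} Fix $P$ with $z^{-2}\Var_PW\ge V/(1+\eta)$. Since $W$ is bounded, $dP_\bullet/dP=1-\lambda(W-1)+O(\lambda^2)$ uniformly as $\lambda\to0$. Therefore
\[
1-P_\bullet W\sim\lambda\Var_PW,\qquad\KL_\bullet\sim\tfrac12\lambda^2\Var_PW .
\]
Take $\lambda=zd/\Var_PW$. Then \eqref{eq:tangent} gives \eqref{eq:goal}.

\textbf{Case $m>2$.} Let $B=m\log(1/\Delta)$, and let $P$ have density proportional to $e^{-Bx}$. The logarithmic moment generating function of $BX$ at $s<1$ is
\[
-\log(1-s)+\log(1-e^{-(1-s)B})-\log(1-e^{-B}).
\]
Near $s=1/p$, the entropy of the corresponding tilt is thus $G(s)+O(e^{-cB})$. Hence $z/B=1/p+O(e^{-cB})$. It follows that $z\sim(m-1)\log(1/\Delta)$, and that $W=(1+o(1))e^{BX/p}/m$ uniformly on $[0,1]$.

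Put $\eps=zd\sim(m-1)r(d)$ and $\lambda=m(\eps/\gamma_\bullet)^{m-1}$, so that $\lambda=o(\eps)$. By a change of variables, the density of $\lambda W$ under $P$ is
\[
(1+o(1))\,(\eps/\gamma_\bullet)^m\,p\,y^{-p-1},
\]
uniformly on its support. The left end of the support tends to $0$. The right end has order $\lambda e^{B/p}\asymp\log^{m-1}(1/\Delta)$ and tends to infinity. Let $\chi(y)=y\phi_\bullet'(y)-\phi_\bullet(y)\ge0$. By \eqref{eq:J} and integration by parts,
\[
\int_0^\infty y\phi_\bullet'(y)\,p\,y^{-p-1}dy=m\gamma_\bullet,\qquad\int_0^\infty\chi(y)\,p\,y^{-p-1}dy=\gamma_\bullet .
\]
Consequently,
\[
P[W\phi_\bullet'(\lambda W)]\sim\eps,\qquad P\chi(\lambda W)\sim\eps^m/\gamma_\bullet^{m-1}\sim(r(d)/c_\bullet)^m .
\]
The first relation gives $P_\bullet W=1-(1+o(1))\eps$. With \eqref{eq:tangent}, this proves the first half of \eqref{eq:goal}.

For the second half, it is enough to show that $\KL_\bullet\le P\chi(\lambda W)/\zeta$. In case $\rU$ we have $\chi(y)=1-(1+y)e^{-y}$, and
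\[
P\chi(\lambda W)=\zeta\,\KL_\rU+\zeta\log\zeta-\zeta+1\ge\zeta\,\KL_\rU .
\]
In case $\rL$ we have $\chi(y)=\log(1+y)-\phi_\rL'(y)$, and
\[
\KL_\rL=P\log(1+\lambda W)+\log\zeta\le P\log(1+\lambda W)+\zeta-1=P\chi(\lambda W).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:larger}}

Put $d=\Delta/2$.

\textbf{Upper bound.} Let $P,P'\in\Pc$ with $\ev(P')\le\ev(P)-d$, and put $z_1=\rho/(d-d^2)$. Choose $z_2\ge\rho$ with $f_{P'}(z_2)\le\ev(P')+d^2/2$, and let $z'=\min(z_1,z_2)\ge\rho$. By \eqref{eq:mono},
\[
f_{P'}(z')\le f_{P'}(z_2)+\rho/z_1\le\ev(P)-d^2/2\le f_P(z')-d^2/2 .
\]
Thus $Pe^{z'X}\ge e^{\rho d^2/2}P'e^{z'X}$. With $h$ the Hellinger distance as above, Minkowski's inequality gives
\[
(Pe^{z'X})^{1/2}\le(P'e^{z'X})^{1/2}+he^{z_1/2}.
\]
Since $P'e^{z'X}\ge1$, we get $h^2\ge(\rho d^2/4)^2e^{-z_1}$. So $D^\Fc_\bullet(d)\ge e^{-(1+o(1))\rho/d}$. In Lemma~\ref{lem:reduction}(a) with $\omega=1/K$, one of $y_1,y_2$ is at least $d$. Hence $\Nc_\Fc(\Delta)\le Ke^{(1+o(1))\rho/d}$.

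\textbf{Lower bound.} Fix $\eta\in(0,1)$ and let $L=(1-\eta)\rho/d$ and $\sigma=e^{-|s|L}$. Let $P$ have density proportional to $(\sigma+x)^{-1-1/|s|}$ on $[0,1]$, and let
\[
dP'=\zeta^{-1}e^{-(X-d^2)_+/d^2}\,dP .
\]
The $s$-th power of each density is a product of positive, nondecreasing convex functions. So $P,P'\in\Cc_s$. Direct integration shows that $\pi=P(X>d^2)$ and $\pi'=P(X>1-d)$ are both $e^{-L+O(\log(1/d))}$. Since $1-\pi\le\zeta\le1$,
\[
\KL(P'\Vert P)\le-\log(1-\pi),\qquad\KL(P\Vert P')\le\pi/d^2 .
\]

We have $\ev(P')\le f_{P'}(d^{-2})\le d^2(1+\rho-\log\zeta)=O(d^2)$. Let $w=\rho/\log(1/\pi')$ and $Q=(1-w)P+wP(\,\cdot\mid X>1-d)$. By convexity, $\KL(Q\Vert P)\le\rho$. So
\[
\ev(P)\ge(1-d)w=(1+o(1))\,d/(1-\eta).
\]
After contraction by $1-\Delta$, the two EVaRs still differ by more than $d$. Lemma~\ref{lem:reduction}(b) with $P_\rU=P_\rL=P'$ and $d_\rU=d_\rL=d$ gives $\log\Nc_\Fc(\Delta)\ge(1-\eta-o(1))\rho/d$. Let $\eta\to0$. \qed

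\section{Proofs related to Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Theorem~\ref{th:alg}}

We use two published inequalities.
\begin{itemize}
\item Chernoff's bound \cite{Csiszar84}. Let $g$ be bounded, and let $\mathcal H$ be the set of laws $P'$ for which $P'g$ lies in a given half-line. Then $\Pr(\hat P_k\in\mathcal H)\le\exp(-k\inf_{P'\in\mathcal H}\KL(P'\Vert P))$.
\item \cite[Proposition~1]{CGMMS13}. If $P\in\Pc$ has mean in $(0,1)$, then for $y>0$,
\[
\Pr\big(k\inf\{\KL(\hat P_k\Vert\kappa):\kappa\in\Pc,\ \kappa X>PX\}\ge y\big)\le e(k+2)e^{-y}.
\]
\end{itemize}

\begin{lemma}\label{lem:dev}
For $P\in\Cc$, let $S_k=kD_\rU(v-\ev(\hat P_k)-1/k)$ and $S'_k=k\,\KLiL(\hat P_k,v)$. For all $y\in\R$,
\[
\Pr(S_k\ge y)\le ke^{-y},\qquad\Pr(S'_k\ge y)\le e(k+2)e^{-y}.
\]
\end{lemma}

\begin{proof}
Assume $y>0$. By Lemma~\ref{lem:grid}, if $S_k\ge y$, then $\hat P_k$ lies in one of the sets
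\[
\mathcal H_l=\{P':kD_\rU(v-f_{P'}(\rho k/l))\ge y\},\qquad1\le l\le k .
\]
Since $D_\rU$ is monotone, membership in $\mathcal H_l$ means that $P'e^{\rho kX/l}$ lies in a half-line. Every $P'\in\mathcal H_l$ satisfies $\KL(P'\Vert P)\ge D_\rU(v-\ev(P'))\ge y/k$. Chernoff's bound gives the first claim.

By \eqref{eq:tangent}, $\kappa W<1$ implies $\ev(\kappa)\le v$. The second claim follows from the inequality of \cite{CGMMS13}, applied after the bijection $x\mapsto(W(1)-W(x))/(W(1)-W(0))$ of $[0,1]$.
\end{proof}

\paragraph{Correctness.}
View the samples of the arms as independent i.i.d.\ sequences drawn in advance. Suppose the algorithm stops at time $n$ with leader $i\ne1$. Take $a=1$ and $x=\ev(\mu_1)\le\ev(\mu_i)$ in the definition of $Z(n)$. This gives $S_k+S'_{k'}\ge\beta(n,\delta)$, where $S$ refers to arm $i$, $S'$ refers to arm $1$, $k=N_i(n)$ and $k'=N_1(n)$.

For fixed $k,k'$ and $y>0$, independence and Lemma~\ref{lem:dev} give
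\[
\Pr(S_k+S'_{k'}\ge y)\le\sum_{l=0}^{\lfloor y\rfloor}\Pr(S_k\ge l)\Pr(S'_{k'}\ge y-l-1)\le e^2k(k'+2)(1+y)e^{-y}.
\]
There are at most $n^2/2$ pairs of positive integers with $k+k'\le n$, and each has $k(k'+2)\le n^2$. So the error probability is at most
\[
K\sum_{n\ge1}4n^4\cdot\frac{\delta}{8Kn^6}<\delta .
\]

\paragraph{Sample complexity.}
The differences $N_a(n)-\sum_{l<n}t_a(l)$ sum to zero. By induction each is at most $1$, since the pulled arm satisfies $N_a(n)\le\sum_{l\le n}t_a(l)$. So each lies in $[-K,1]$. In particular, every arm is sampled at a linear rate.

Let $\Delta(\mu)\ge\Delta$, $\Delta'=\Delta-\Delta^2$ and $0<I'<I^\Cc_\omega(\Delta')$. Let $t^*$ be the target proportions when arm $1$ leads. We claim that there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$, each $\hat\mu_a(n)$ is within Kolmogorov distance $\eta$ of $\mu_a$, and $|N_a(n)/n-t^*_a|\le\eta$ for all $a$, then arm $1$ leads and $Z(n)\ge nI'$.

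The assertion about the leader follows from the continuity of $\ev$. Suppose the second assertion fails. Then there is a sequence of configurations with $n\to\infty$, $\hat\mu\to\mu$ and $N/n\to t^*$, along which the expression defining $Z(n)/n$ is below $I'$ for a fixed $a$ and at points $x_n\to x$. By monotonicity of $D_\rU$ and lower semicontinuity of $\KLiL$, its lower limit is at least
\[
\omega D_\rU\big(x-\ev(\mu_1)-\Delta^2\big)+\frac{1-\omega}{K-1}\KLiL(\mu_a,x).
\]
Since $\mu_a\in\Cc$, we have $\KLiL(\mu_a,x)\ge D_\rL(\ev(\mu_a)-x)$. The display is therefore at least $I^\Cc_\omega(\Delta')$, a contradiction.

Run the sampling rule forever; it does not depend on $\delta$. Let $n_1\ge K$ be the first time after which all empirical laws stay within distance $\eta$. By the Dvoretzky--Kiefer--Wolfowitz inequality and linear sampling, $\E n_1<\infty$. Arm $1$ leads after time $n_1$, so $|N_a(n)-nt^*_a|\le n_1+K+1$ for all $n\ge K$. Hence
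\[
\tau_\delta\le1+n_0+n_1+\frac{n_1+K+1}{\eta}+\sup\{n:nI'<\beta(n,\delta)\}.
\]
The last term is $(1+o(1))\log(1/\delta)/I'$ as $\delta\to0$. It follows that
\[
\limsup_{\delta\to0}\frac{\E_\mu[\tau_\delta]}{\log(1/\delta)}\le\frac1{I^\Cc_\omega(\Delta')}.
\]
By \eqref{eq:I}, the right side is at most $(1+o(1))H_K(\Delta)$, and it does not depend on $\mu$. The reverse inequality for the supremum is Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem~\ref{th:finite}}

It is enough to prove \eqref{eq:plugin} for small $d$, since larger $d$ are then covered by increasing $C$. Let $k\ge C_1r(d)^{-q}$ with $C_1\ge1$. Choose $\eps$ as in the four cases of Appendix~\ref{app:moduli}, with $\eta=1/2$. Then $k\ge\eps^{0.1-q}$ for small $d$. By \eqref{eq:gbounds} and Chebyshev's inequality, $P'=\hat P_k$ violates \eqref{eq:close} with probability at most $3\eps^{1.7-4/3}=o(1)$.

If $\ev(\hat P_k)>v+d$, then \eqref{eq:tangent} gives $\hat P_kW-PW>\eps$. If $\ev(\hat P_k)<v-d$ and \eqref{eq:close} holds, then Lemma~\ref{lem:linear} gives $P\bar W-\hat P_k\bar W\ge\eps/2$. So the probability in \eqref{eq:plugin} is at most
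\[
o(1)+3M/\eps,\qquad M=\sup_{0\le g\le W}\E|\hat P_kg-Pg| .
\]
We have $M\le(PW^2/k)^{1/2}$. Splitting $g$ at the level $w=k^{1-1/q}$ also gives
\[
M\le\big(P[\min(W,w)^2]/k\big)^{1/2}+2P(W-w)_+\le
\begin{cases}C\sqrt{(\log k)/k},&m\le2,\\ Ck^{-1/m},&m>2,\end{cases}
\]
by Lemma~\ref{lem:tail} and \eqref{eq:second}. In Case 1, $PW^2\le Cz^2$, and the first bound gives $M/\eps\le CC_1^{-1/2}$. In Case 2, the second bound gives $M/\eps=o(1)$. In Case 3, it gives $M/\eps\le CC_1^{-1/m}$. In Case 4, the first bound and \eqref{eq:case4} give $M/\eps=o(1)$. Taking $C_1$ large proves \eqref{eq:plugin}.

The algorithm is successive elimination \cite{EMM06}. In round $l\ge1$, put $d_l=2^{-l}$. Estimate the EVaR of each active arm by the median of $\lceil8\log(2Kl^2/\delta)\rceil$ plug-in estimates, each based on $\lceil Cr(d_l)^{-q}\rceil$ fresh samples. Discard every arm whose estimate exceeds the smallest by more than $2d_l$, and stop when one arm remains.

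By \eqref{eq:plugin} and Hoeffding's inequality, with probability at least $1-\delta$, every estimate in every round $l$ has error at most $d_l$. On this event arm $1$ is never discarded, and arm $a$ is discarded by the first round with $4d_l<\Delta_a$. Since $r(d/2)\le\frac{1+\log2}{2}\,r(d)$, the costs of the rounds grow geometrically. Summing them, and using $r(\Delta_a/8)\ge r(\Delta_a)/8$, gives the stated bound. \qed

\end{document}
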